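# Multidimensional scaling: Strain minimization by a change of coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical multidimensional scaling (MDS) builds Euclidean coordinates for a metric measure space from the positive eigenvalues of an integral operator. Kassab's theorem says that these coordinates minimize a loss function called Strain, both in $\mathbb R^m$ and in $\ell^2$. We give a short proof. One application of Gram–Schmidt in the target space reduces the problem to completing a square in each coordinate. No trace inequality, majorization, interlacing, or low-rank approximation theorem is used. Separately, we show that the least Strain in $\ell^2$ is attained by a map exactly when the MDS coordinates are square-summable almost everywhere.

## 1. Introduction

Multidimensional scaling seeks Euclidean coordinates for objects of which only the pairwise distances are known. In its classical form, it converts the distances on a space $X$ into a kernel $K_B(x,s)$ of intended inner products. It then looks for a map $g$ whose inner products $g(x)\cdot g(s)$ are close to $K_B(x,s)$. The mean squared error is the *Strain* of $g$.

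The main theorem of Kassab's thesis [8, Theorem 6.4.3] states that, on a bounded and possibly non-Euclidean metric measure space, the MDS embedding minimizes Strain among maps into $\mathbb R^m$ or $\ell^2$. The proof there diagonalizes the operator of a competing map, optimizes its eigenfunctions, and then optimizes its eigenvalues. Most of the work lies in comparing two unrelated eigenbases.

Our proof avoids this comparison. Strain does not depend on the orthonormal axes used in $\mathbb R^m$, so we choose axes in which the $j$th coordinate of $g$ is orthogonal to the first $j-1$ MDS eigenfunctions. The coordinates of $g$ need not be orthogonal to one another. However, their mutual inner products enter Strain only as squares with a positive sign, and so they can be dropped. What remains is a separate quadratic for each coordinate.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 describes MDS and proves the theorem. Section 5, which is not needed for that proof, addresses whether the infinite sequence of MDS coordinates actually lies in $\ell^2$.

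## 2. Related Work

For finite spaces the theorem is due to Mardia [12], and it is a positive semi-definite version of the Eckart–Young theorem [6]. Kassab's proof follows the matrix argument of Trosset [13], and her result is restated in [1, Theorem 4.4]. Later versions appear in Lim and Mémoli [10, Theorem 3] and, for finite-dimensional targets, in Arias-Castro and Qiao [2, Proposition 2.8].

There are two standard short routes to results of this type. One invokes von Neumann's trace inequality or a similar comparison of two spectra, as in [3, Section 3.1.3]. The other projects onto a subspace and then solves the best-fitting subspace problem, as in [4, Chapter 3]. The solution of that problem is Ky Fan's maximum principle [7].

The second route is the closest to ours. Choosing vectors orthogonal to the leading eigenvectors is the classical Courant–Fischer device, and [4] uses it to select an orthonormal basis of a competing subspace. We borrow this device and apply it to the axes of the target space. This makes the reduction to a subspace problem unnecessary. We have not seen the argument in this form elsewhere.

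Summability of the MDS eigenvalues is studied in [9, 10]. Ma and Stepanov [11] showed that for certain real projective spaces the MDS map does not take values in $\ell^2$.

## 3. Preliminaries

As in [8], a *metric measure space* $(X,d,\mu)$ is a compact metric space with a Borel probability measure. Section 4 does not use compactness. It applies whenever $d^2\in L^2(X\times X)$, and in particular to any bounded measurable metric.

All functions are real-valued and all maps are measurable. We write $a\cdot b$ and $|a|$ in $\mathbb R^m$ and $\ell^2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L^2(X)$ and $L^2(X\times X)$.

### 3.1 Kernels and Operators

A symmetric kernel $K\in L^2(X\times X)$ defines a compact self-adjoint operator
$$[T_Ku](x)=\int_X K(x,s)u(s)\,\mu(ds),$$
whose Hilbert–Schmidt norm is $\|K\|$. Write $(u\otimes u)(x,s)=u(x)u(s)$. For $u,v\in L^2(X)$, Fubini's theorem gives
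$$\langle K,u\otimes u\rangle=\langle T_Ku,u\rangle,\qquad \langle u\otimes u,v\otimes v\rangle=\langle u,v\rangle^2. \tag{1}$$

### 3.2 The Spectral Theorem

The following standard result is already needed to define MDS.

**Theorem 3.1 (Spectral theorem).** *A compact self-adjoint operator $T$ on a Hilbert space has the form $Tu=\sum_k\nu_k\langle u,\psi_k\rangle\psi_k$. Here $\{\psi_k\}$ is a finite or countable orthonormal family, and the $\nu_k$ are nonzero real numbers, tending to zero if there are infinitely many.*

List the positive eigenvalues of $T$ with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\phi_1,\phi_2,\ldots$. If the list ends, continue it with $\lambda_j=0$ and $\phi_j=0$. Dropping the negative eigenvalues gives $\langle Tu,u\rangle\le\sum_i\lambda_i\langle u,\phi_i\rangle^2$. Hence, by Bessel's inequality,
$$\langle Tu,u\rangle\le\lambda_j\|u\|^2\qquad\text{whenever }u\perp\phi_1,\ldots,\phi_{j-1}. \tag{2}$$

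## 4. MDS of Infinite Metric Measure Spaces

### 4.1 The MDS Embedding

Fix $1\le m\le\infty$. Let $E_m=\mathbb R^m$ for finite $m$, and let $E_\infty=\ell^2$. The construction of [8, Section 6.3] has three steps.

1. Put $K_A=-\frac12d^2$ and center it:
$$K_B(x,s)=K_A(x,s)-\int K_A(w,s)\,\mu(dw)-\int K_A(x,z)\,\mu(dz)+\iint K_A\,d\mu\,d\mu.$$
2. Take $\lambda_j$ and $\phi_j$ as in Section 3.2, for the operator $T=T_{K_B}$.
3. Define the MDS embedding and its kernel by
$$f_m(x)=\big(\sqrt{\lambda_j}\,\phi_j(x)\big)_{j\le m},\qquad K_m=\sum_{j\le m}\lambda_j\,\phi_j\otimes\phi_j.$$

By (1), the nonzero kernels $\phi_j\otimes\phi_j$ are orthonormal, and $\langle K_B,\phi_j\otimes\phi_j\rangle=\lambda_j$. Thus the sum defining $K_m$ converges in $L^2(X\times X)$ and is an orthogonal projection of $K_B$. By Pythagoras,
$$\sigma_m:=\|K_B-K_m\|^2=\|K_B\|^2-\sum_{j\le m}\lambda_j^2. \tag{3}$$

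### 4.2 Strain Minimization

A map $g\colon X\to E_m$ has *Gram kernel* $G_g(x,s)=g(x)\cdot g(s)$, and
$$\operatorname{Strain}(g)=\iint\big(K_B-G_g\big)^2\,d\mu\,d\mu\in[0,\infty].$$

As in [8, Section 6.4], the Strain of the MDS embedding is computed from its kernel, so $\operatorname{Strain}(f_m)=\sigma_m$. The two definitions agree whenever $f_m(x)\in E_m$ almost everywhere. This is clear for finite $m$. For $m=\infty$, the kernels $K_n$ then converge to $G_{f_\infty}$ almost everywhere and to $K_\infty$ in $L^2$, so the two limits coincide.

**Theorem 4.1** ([8, Theorem 6.4.3]). *Let $(X,d,\mu)$ be a bounded metric measure space, Euclidean or not, and let $1\le m\le\infty$. Every map $g\colon X\to E_m$ satisfies*
$$\operatorname{Strain}(g)\ge\operatorname{Strain}(f_m).$$

*Proof.* Suppose first that $m$ is finite and $g$ is bounded. Apply Gram–Schmidt to the vectors
$$v_i=\int_X\phi_i\,g\,d\mu\in\mathbb R^m,\qquad i=1,\ldots,m,$$
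choosing any new orthogonal unit vector when a step yields zero. This gives an orthonormal basis $e_1,\ldots,e_m$ of $\mathbb R^m$ with $v_i\in\operatorname{span}(e_1,\ldots,e_i)$.

Let $g_j=g\cdot e_j$. Then $G_g=\sum_jg_j\otimes g_j$, and $\langle g_j,\phi_i\rangle=v_i\cdot e_j=0$ for $i<j$. Therefore
$$
\begin{aligned}
\operatorname{Strain}(g)
&=\|K_B\|^2-2\sum_j\langle Tg_j,g_j\rangle+\sum_{j,k}\langle g_j,g_k\rangle^2&&\text{by (1)}\\
&\ge\|K_B\|^2-2\sum_j\lambda_j\|g_j\|^2+\sum_j\|g_j\|^4&&\text{by (2), dropping }j\ne k\\
&=\sigma_m+\sum_j\big(\|g_j\|^2-\lambda_j\big)^2\ \ge\ \sigma_m&&\text{by (3).}
\end{aligned}
$$

The other cases follow by truncation. If $g\colon X\to\ell^2$ is bounded, its first $n$ coordinates form a map with Strain at least $\sigma_n\ge\sigma_\infty$. The Gram kernels of these maps converge pointwise and boundedly to $G_g$, so $\operatorname{Strain}(g)\ge\sigma_\infty$.

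Finally, let $m$ and $g$ be arbitrary. We may assume $G_g\in L^2$, since otherwise the Strain is infinite. The bounded maps $g\,\mathbf 1_{\{|g|\le n\}}$ have Strain at least $\sigma_m$. Their Gram kernels converge pointwise to $G_g$ and are dominated by $|G_g|$, so they converge in $L^2$. Hence $\operatorname{Strain}(g)\ge\sigma_m$. $\square$

The proof in [8] phrases the minimization in terms of kernels. That form follows at once.

**Corollary 4.2.** *If $L\in L^2(X\times X)$ is symmetric and $T_L$ is positive semi-definite of rank at most $m\le\infty$, then $\|K_B-L\|\ge\|K_B-K_m\|$.*

*Proof.* Theorem 3.1 gives $L=\sum_k\nu_k\,\psi_k\otimes\psi_k$, with at most $m$ terms and all $\nu_k>0$. Indeed, the series converges in $L^2$ as in Section 4.1, and it defines the same operator as $L$. Each partial sum is the Gram kernel of a map into $E_m$ with coordinates $\sqrt{\nu_k}\,\psi_k$, padded with zeros. Apply Theorem 4.1 and pass to the limit. $\square$

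The table compares what each route requires, beyond the spectral theorem for $T_{K_B}$, to handle a map $g$ into $\mathbb R^m$.

| Route | Preparation | Remaining work |
|---|---|---|
| Kassab [8], after Trosset [13] | Diagonalize $T_{G_g}$ and conjugate by change-of-basis operators | Optimize over orthogonal operators, then over eigenvalue sequences |
| Trace inequality, as in [3] | Diagonalize $T_{G_g}$ | Prove or cite an operator trace inequality, then optimize the eigenvalues |
| Best-fitting subspace, as in [4] | Remove the negative part of $T_{K_B}$ and project onto the range of $T_{G_g}$ | Prove or cite Ky Fan's principle |
| Theorem 4.1 | Gram–Schmidt on $m$ vectors in $\mathbb R^m$ | Apply (2) and complete the square |

## 5. MDS into $\ell^2$

In [8, Section 6.3], Mercer's theorem is applied to $K_\infty$ to justify regarding $f_\infty$ as a map into $\ell^2$. That theorem requires a continuous kernel, and $K_\infty$ need not be continuous. Theorem 4.1 and Corollary 4.2 do not depend on this point. The further assertion that the minimum is attained by an $\ell^2$-valued map does depend on it, and we now determine when it is true.

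### 5.1 Existence of a Minimizing Map

**Proposition 5.1.** *The infimum of Strain over maps $X\to\ell^2$ is $\sigma_\infty$. It is attained if and only if $f_\infty(x)\in\ell^2$ for almost every $x$, and in that case $f_\infty$ attains it.*

*Proof.* The maps $f_n$, padded with zeros, have Strain $\sigma_n\to\sigma_\infty$. Together with Section 4.2, this proves everything except the "only if" assertion.

Suppose that $g\colon X\to\ell^2$ has Strain $\sigma_\infty$. The map $(f_n,g)/\sqrt2$ into $\ell^2$ has Gram kernel $\frac12(K_n+G_g)$. The parallelogram law and Theorem 4.1 give
$$\tfrac14\|K_n-G_g\|^2=\tfrac12(\sigma_n+\sigma_\infty)-\big\|K_B-\tfrac12(K_n+G_g)\big\|^2\le\tfrac12(\sigma_n-\sigma_\infty).$$
Letting $n\to\infty$ shows that $G_g=K_\infty$ almost everywhere.

Let $A=\{|g|\le r\}$. For $h\in L^2(A)$, extended by zero, pair both kernels with $h\otimes h$ to obtain
$$\sum_j\lambda_j\langle\phi_j,h\rangle^2=\Big|\int_Ah\,g\,d\mu\Big|^2.$$
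Sum over an orthonormal basis of $L^2(A)$ and apply Parseval's identity in each coordinate. This gives
$$\int_A\sum_j\lambda_j\phi_j^2\,d\mu=\int_A|g|^2\,d\mu\le r^2.$$
Thus $f_\infty(x)\in\ell^2$ almost everywhere on $A$. These sets exhaust $X$ as $r\to\infty$. $\square$

### 5.2 MDS of the Rotation Group

The condition in Proposition 5.1 can fail. We illustrate this with $SO(3)\cong\mathbb{RP}^3$, one of the spaces whose MDS operator Ma and Stepanov proved not to be trace class [11, Theorem 4.7].

Give $SO(3)$ its Haar probability measure, and let $d(x,s)\in[0,\pi]$ be the rotation angle of $x^{-1}s$. We use the following standard facts [5].

- The rotation angle $\theta$ has density $\frac2\pi\sin^2(\theta/2)$ on $[0,\pi]$.
- For each $l\ge0$ there is an irreducible orthogonal representation $\rho_l$ of dimension $2l+1$, with character $\chi_l=\sin((l+\frac12)\theta)/\sin(\theta/2)$.
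- The entries of the matrices $\sqrt{2l+1}\,\rho_l$ form an orthonormal basis of $L^2$. Convolution with a class function $c$ multiplies the entries of $\rho_l$ by $(2l+1)^{-1}\int c\,\chi_l\,d\mu$.

By invariance, $K_B$ differs from $-\frac12d^2$ by a constant. For $l\ge1$ we have $\int_0^\pi\theta^2\cos l\theta\,d\theta=2\pi(-1)^l/l^2$, so the eigenvalue of $T_{K_B}$ on the entries of $\rho_l$ is
$$-\frac1{2\pi(2l+1)}\int_0^\pi\theta^2\big(\cos l\theta-\cos(l+1)\theta\big)\,d\theta=\frac{(-1)^{l+1}}{2l+1}\Big(\frac1{l^2}+\frac1{(l+1)^2}\Big).$$
The squared entries of $\sqrt{2l+1}\,\rho_l(x)$ sum to $(2l+1)^2$. Hence, for every $x$,
$$\sum_j\lambda_j\phi_j(x)^2=\sum_{l\text{ odd}}(2l+1)\Big(\frac1{l^2}+\frac1{(l+1)^2}\Big)=\infty.$$
On this space $K_\infty$ is still an optimal kernel, but by Proposition 5.1 no map into $\ell^2$ attains its Strain.

## 6. Conclusion

The optimality of MDS follows from a choice of axes in the target space and the one-vector bound (2). The argument uses only the symmetry and square-integrability of $K_B$, so it also covers finite dissimilarity matrices and dissimilarities that are not metrics. In $\mathbb R^m$ the MDS map is always a minimizer. In $\ell^2$ the MDS kernel is always optimal, and the MDS map is a minimizer whenever any minimizing map exists.

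## Bibliography

[1] H. Adams, M. Blumstein, and L. Kassab. Multidimensional scaling on metric measure spaces. arXiv:1907.01379, 2019.

[2] E. Arias-Castro and W. Qiao. Embedding functional data: Multidimensional scaling and manifold learning. arXiv:2208.14540, 2022.

[3] A. S. Bandeira, A. Singer, and T. Strohmer. *Mathematics of Data Science*. arXiv:2607.11938, 2026.

[4] A. Blum, J. Hopcroft, and R. Kannan. *Foundations of Data Science*. Cambridge University Press, 2020.

[5] T. Bröcker and T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.

[6] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

[7] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA*, 35:652–655, 1949.

[8] L. Kassab. *Multidimensional scaling: Infinite metric measure spaces*. Master's thesis, Colorado State University, 2019. arXiv:1904.07763.

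[9] A. Kroshnin, E. Stepanov, and D. Trevisan. Infinite multidimensional scaling for metric measure spaces. arXiv:2201.05885, 2022.

[10] S. Lim and F. Mémoli. Classical multidimensional scaling on metric measure spaces. arXiv:2201.09385, 2022.

[11] T. Ma and E. Stepanov. On eigenvalues and eigenfunctions of the operators defining multidimensional scaling on some symmetric spaces. arXiv:2401.11571, 2024.

[12] K. V. Mardia. Some properties of classical multi-dimensional scaling. *Comm. Statist. Theory Methods*, 7:1233–1241, 1978.

[13] M. W. Trosset. Computing distances between convex sets and subsets of the positive semidefinite matrices. Technical report, Rice University, 1997.
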